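# Short Proofs for the Drone Delivery Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Drone Delivery Problem, agents with different speeds and restricted movement areas cooperate to carry one package through a graph as quickly as possible. For selectable starting positions, Bartlmae, Hene, Könen and Röglin [ISAAC 2025] proved that the problem on $n$-vertex paths has no polynomial-time $a(n)$-approximation for any polynomial-time computable function $a$, unless P = NP. We give a short proof by a direct reduction from Exact Cover by 3-Sets. It uses one type of gadget and one counting argument, and every movement area in it is either a single edge or the whole path.

We also give a short proof of their theorem that, with selectable starting positions, the problem on general graphs is fixed-parameter tractable in the treewidth $w$ and maximum degree $\Delta$ of the agents' intersection multigraph. The algorithm consists of a single recurrence and runs in polynomial time for every fixed $w$.

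## 1 Introduction

A fleet of drones can deliver a package by passing it from one drone to the next. If each drone is confined to its own area, planning such a delivery is difficult even on a line: a drone that hands the package to a faster one falls behind and cannot help again without causing a delay. Erlebach, Luo and Spieksma [8] formalized this setting, now called the *Drone Delivery Problem with respect to time* (DDT). We consider the variant DDT-SP, in which the algorithm selects the starting positions. Throughout, $n$ counts vertices and $k$ counts agents.

**Related Work.** Without movement restrictions, a fastest delivery of one package can be found in polynomial time [4, 6]. With restricted areas and fixed starting positions, the problem is NP-hard on paths [8] (see also [3]). For selectable positions, inapproximability was first shown on general graphs [8] and on grids [3].

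The closest work is that of Bartlmae, Hene, Könen and Röglin [2], who proved that DDT-SP is inapproximable on paths. They reduce from a strongly NP-hard partition problem, using partition gadgets, object gadgets and nested movement intervals. Their analysis excludes five kinds of errors and applies two exchange arguments. They also introduced the intersection graph of the agents and gave a fixed-parameter algorithm for general graphs. That algorithm first makes all intersections unique and then runs a dynamic program over families of disjoint paths.

**Our Results.** We give new proofs of these two results, which are Theorems 1 and 3 of [2]. No statement from [2] is used in the proofs. Section 3 treats the hardness result.

**Theorem 1.** *Let $a:\mathbb N\to\mathbb R_+$ be computable in polynomial time. Approximating DDT-SP on $n$-vertex paths within a factor of $a(n)$ is NP-hard, even if every movement area is a single edge or the whole path.*

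Three ingredients of the reduction come from earlier work. Long edges with a dedicated fast agent appear in [8, 3, 2]. Geometrically growing speeds, and stretches that are served either by one fast agent or by several helpers, appear in [2].

Our contribution is to let speeds alone determine where the helpers go. We represent an element $x$ by the two exponents $x$ and $-x$, a form of the familiar trick of writing an equation as two inequalities. One summation then replaces the object gadgets, the nested intervals and both exchange arguments.

Section 4 treats general graphs.

**Theorem 2.** *DDT-SP on general graphs can be solved in time $\min\{\Delta+2,\,n\}^{O(w)}\cdot\operatorname{poly}(n,k)$, where $w$ is the treewidth and $\Delta$ the maximum degree of the intersection multigraph.*

This bound has the form $f(\Delta,w)\cdot\operatorname{poly}(n,k)$ established in [2], and it is also polynomial for fixed $w$ and arbitrary $\Delta$. We observe that the algorithm need not track connectivity. As in the textbook flow formulation of shortest paths [1], it suffices to balance arrivals and departures at each vertex. Standard nonserial dynamic programming [5] then applies.

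## 2 Preliminaries

We use the model and notation of [2].

**Setting.** An instance consists of an undirected graph $G=(V,E)$ with edge lengths $\ell(e)\ge0$, a source $s$, a destination $t\ne s$, and a set $A$ of agents. Agent $a$ has a speed $v_a>0$ and moves within a connected subgraph $G_a=(V_a,E_a)$, starting at a vertex of our choice. It needs time $\ell(e)/v_a$ to cross $e\in E_a$, with or without the package. Handovers happen at vertices and take no time.

A *schedule* specifies movements and handovers that bring the package from $s$ to $t$. Its *delivery time* is to be minimized. For $u,v\in V_a$, let $d_a(u,v)$ be the least time in which $a$ can travel from $u$ to $v$. These values can be found in polynomial time by shortest-path computations.

**Useful Properties.** A *relay* consists of vertices $s=u_0,u_1,\dots,u_b=t$ and **distinct** agents $a_1,\dots,a_b$ with $u_{i-1},u_i\in V_{a_i}$. The *leg* of $a_i$ is a shortest path from $u_{i-1}$ to $u_i$ in $G_{a_i}$. The *cost* of the relay is $\sum_i d_{a_i}(u_{i-1},u_i)$.

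It is enough to consider relays. This observation is due to Erlebach et al. [8], and we include a proof for completeness.

**Lemma 3.** *Every relay yields a schedule whose delivery time equals its cost. Every schedule yields a relay whose cost is at most its delivery time.*

*Proof.* Given a relay, start each $a_i$ at $u_{i-1}$ and let it carry the package along its leg.

Given a schedule, let $a_1$ be the first carrier. Having defined $a_i$, let $u_i$ be the vertex where $a_i$ puts the package down for the last time, and let $a_{i+1}$ be the next carrier, if there is one. These agents are distinct, and the last $u_i$ is $t$. In the schedule, each $a_i$ travels from $u_{i-1}$ to $u_i$, and these journeys take place one after another. Their total duration is at least $\sum_i d_{a_i}(u_{i-1},u_i)$. ∎

**Intersection Graph.** The multigraph $G_I$ has vertex set $A$ and joins distinct agents $a,a'$ by $|V_a\cap V_{a'}|$ parallel edges. As in [2], its maximum degree $\Delta$ counts parallel edges. For each $u\in V$, the set $B_u=\{a\in A: u\in V_a\}$ is a clique of $G_I$.

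**Tree Decomposition.** A tree decomposition of $G_I$ is a rooted tree with a bag $X_\tau\subseteq A$ at each node $\tau$. The nodes whose bags contain a given agent must form a nonempty subtree, and adjacent agents must share a bag. The treewidth $w$ is the least possible value of the width $\max_\tau|X_\tau|-1$. Section 4 uses two standard facts.

- A decomposition of width at most $4w+4$ can be computed in time $2^{O(w)}\operatorname{poly}(k)$ [7, Chapter 7].
- Every clique lies in some bag. (Take the topmost bag of each member, and choose the deepest of these.)

## 3 Drone Delivery on Path Graphs

We prove Theorem 1 by a reduction from the following NP-complete problem [9, Problem SP2].

**Definition 4 (Exact Cover by 3-Sets).** Given $U=\{1,\dots,3q\}$ with $q\ge1$ and three-element sets $C_1,\dots,C_m\subseteq U$, decide whether $q$ of these triples partition $U$.

Let $\deg(x)$ be the number of triples containing $x$. We may assume that $\deg(x)\ge1$ for all $x\in U$. Since $\sum_x\deg(x)=3m$, this gives $m\ge q$.

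The path will have one block per triple. Fast agents take care of $q$ blocks, and slow helpers must fill the gaps in all other blocks. They will be able to do so exactly when the $q$ blocks form an exact cover.

**Levels.** Fix an integer $M\ge2$. Every edge and every agent receives an integer *level*. An edge of level $i$ has length $M^i$, and an agent of level $j$ has speed $M^j$. The agent crosses the edge in time $M^{i-j}$, which is

$$\text{at most }1\ \text{ if } i\le j,\qquad\text{and at least }M\ \text{ if } i>j. \tag{1}$$

**Blocks.** Put $H=3q+1$. The *block* of a triple $\{x,y,z\}$ is a path of eleven edges with levels

$$x,\ \ H,\ \ -x,\ \ H,\ \ y,\ \ H,\ \ -y,\ \ H,\ \ z,\ \ H,\ \ -z .$$

Place the $m$ blocks in a row, and join consecutive blocks by an edge of level $H+1$. The result is a path with $n=12m$ vertices, whose ends are $s$ and $t$. Edges of level $H$ or $H+1$ are *separators*, and all other edges are *gaps*. Each block has six gaps, and their levels sum to zero.

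**Agents.** There are three kinds of agents.

- Each separator has one *transition agent* of the same level, which moves only on that edge.
- There are $q$ *selectors* of level $H$, which move on the whole path.
- For each $x\in U$ there are $\deg(x)-1$ *helpers* of level $x$ and $\deg(x)-1$ helpers of level $-x$. They also move on the whole path.

In total there are $2(3m-3q)=6(m-q)$ helpers, and their levels sum to zero. The instance is always feasible, since one selector can carry the package all the way.

**Lemma 5.** *If there is an exact cover, then some relay has cost less than $n$. If some relay has cost less than $M$, then there is an exact cover.*

*Proof.* Given an exact cover, assign each of its $q$ blocks to its own selector. For each $x\in U$, the other blocks contain exactly $\deg(x)-1$ gaps of level $x$ and equally many of level $-x$. Assign each of these gaps to its own helper of the same level, and each remaining separator to its transition agent. This is a relay, and by (1) each of the $n-1$ edges costs at most $1$.

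Now take a relay of cost less than $M$. Its legs are subpaths that together contain every edge. By (1), no leg contains an edge whose level exceeds that of its agent. Hence a selector's leg has edges in at most one block. Likewise, a helper's leg contains at most one gap, because any two gaps have a separator between them.

Choose a set $R$ of exactly $q$ blocks that contains all edges of the selectors' legs. Each of the $6(m-q)$ gaps outside $R$ lies in the leg of some helper, and we match it to such a helper. Different gaps receive different helpers. As there are only $6(m-q)$ helpers, this matching is a bijection.

In each matched pair, the level of the helper is at least the level of the gap. But the helpers' levels sum to zero, and so do the levels of the gaps outside $R$. Therefore the two levels are equal in every pair.

It follows that, for each $x\in U$, exactly $\deg(x)-1$ of the $\deg(x)$ gaps of level $x$ lie outside $R$. So exactly one triple of $R$ contains $x$, and $R$ is an exact cover. ∎

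*Proof of Theorem 1.* Apply the construction with $n=12m$ and $M=n\lceil a(n)\rceil$. Multiply all lengths and speeds by $M^{3q}$. This changes no travel time and makes them positive integers of $O(q\log M)$ bits. Since $a$ is computable in polynomial time, $\log M$ is polynomial in $n$, so the reduction runs in polynomial time.

We now apply Lemmas 3 and 5. If there is an exact cover, an $a(n)$-approximation returns a schedule with delivery time less than $a(n)\cdot n\le M$. If there is none, every schedule has delivery time at least $M$. Comparing the returned delivery time with $M$ therefore decides Exact Cover by 3-Sets. ∎

## 4 Fixed-Parameter Tractability on General Graphs

We first express DDT-SP through conditions that each concern a single vertex of $G$. We then optimize over a tree decomposition.

### 4.1 Balanced Plans

A *port* of agent $a$ is a vertex of $V_a$ that equals $s$ or $t$ or lies in the area of another agent. Every shared vertex contributes an edge at $a$ in $G_I$. Hence each agent has at most $p:=\min\{\Delta+2,n\}$ ports.

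A *plan* chooses one *option* for each agent $a$. The agent either stays idle, at cost $0$, or takes an arc $(u,v)$ between two distinct ports of its own, at cost $d_a(u,v)$. Each agent thus has at most $p(p-1)+1\le p^2$ options. A plan is *balanced* if every $u\in V$ satisfies

$$\#\{\text{arcs leaving }u\}-\#\{\text{arcs entering }u\}=\begin{cases}1&\text{if }u=s,\\-1&\text{if }u=t,\\0&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 6.** *Every relay yields a balanced plan of the same total cost. From a balanced plan, one can compute in polynomial time a relay of no greater cost.*

*Proof.* In a relay, $u_{i-1}$ and $u_i$ are ports of $a_i$. Give $a_i$ the arc $(u_{i-1},u_i)$ whenever these vertices differ, and leave all other agents idle. The arcs form a walk from $s$ to $t$, so (2) holds.

Given a balanced plan, let $W$ be the set of vertices reachable from $s$ along its arcs. No arc leaves $W$, so the left-hand sides of (2), summed over $W$, give at most $0$. Since $s\in W$, this forces $t\in W$. Take a simple directed path from $s$ to $t$. Its arcs belong to distinct agents, because each agent has at most one arc. It is therefore a relay, and the discarded arcs have nonnegative cost. ∎

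### 4.2 Tree Decomposition Algorithm

**Lemma 7.** *In time $p^{O(w)}\operatorname{poly}(n,k)$, one can find a cheapest balanced plan or determine that none exists.*

*Proof.* We minimize, over all plans, a sum of $k+n$ terms. The term of an agent is the cost of its option. The term of a vertex $u$ is $0$ if (2) holds at $u$, and $\infty$ otherwise. Each term depends only on the options of a clique of $G_I$, namely a single agent or $B_u$.

Compute a tree decomposition of width at most $4w+4$, and assign each term to one node whose bag contains its clique. For a node $\tau$ and a choice $y$ of options for $X_\tau$, let $F_\tau(y)$ be the sum of the terms assigned to $\tau$. Let $D[\tau,y]$ be the minimum sum of all terms assigned to the subtree rooted at $\tau$, taken over all extensions of $y$ to the agents occurring in that subtree. Then

$$D[\tau,y]=F_\tau(y)+\sum_{\sigma\text{ child of }\tau}\min\bigl\{D[\sigma,y'] : y'\text{ agrees with }y\text{ on }X_\tau\cap X_\sigma\bigr\}.$$

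For "$\ge$", restrict an optimal extension of $y$ to each child's subtree. For "$\le$", combine $y$ with optimal extensions of the minimizers $y'$. These choices are consistent: an agent that occurs both inside and outside the subtree of $\sigma$ belongs to $X_\tau\cap X_\sigma$, where $y'$ agrees with $y$.

Evaluate the recurrence from the leaves upward. The least entry at the root is the minimum cost of a balanced plan, or $\infty$ if there is none. Backtracking recovers the plan. There are at most $2^{O(w)}\operatorname{poly}(k)$ nodes, each with at most $p^{2(4w+5)}$ entries. Since $2\le p\le n$, comparing all pairs of entries along each tree edge stays within the claimed time. ∎

*Proof of Theorem 2.* Compute $G_I$ and all travel times $d_a(u,v)$, and apply Lemma 7. By Lemmas 3 and 6, a cheapest balanced plan yields an optimal schedule, and if there is no balanced plan then there is no schedule. ∎

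## 5 Concluding Remarks and Future Work

We reproved the inapproximability of DDT-SP on paths and its fixed-parameter tractability in $w$ and $\Delta$ on general graphs. The first proof shows that hardness needs only two kinds of movement area, single edges and the whole path. The second uses $\Delta$ only to bound the number of ports of an agent.

The reduction uses a growing number of distinct speeds, so it does not address the question in [2] about paths with a fixed number of speeds. For general graphs, Theorem 2 gives polynomial time for each fixed treewidth. A natural next question is whether DDT-SP is fixed-parameter tractable in the treewidth alone.
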